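# Causal Discovery and Identification in Spatiotemporal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which basic questions of causal inference are decidable for spatiotemporal causal graphs with latent confounders. Such a graph repeats one finite pattern of edges at every site of a grid and every time step. For time series, separation and identifiability are known to be decidable on a window of computable size. We show that a single spatial dimension changes this. Individual separation queries still have polynomial windows. But Markov equivalence, the existence of separating and back-door sets, and identifiability become undecidable, even with nearest-neighbor edges. Consequently, no terminating algorithm learns the Markov equivalence class from a perfect conditional independence oracle. We then consider graphs in which every variable spreads to its neighboring sites and no feedback travels faster. For these, in every dimension, the equivalence class can be learned, and separating and back-door sets can be found in polynomial time. Identifiability remains undecidable even there.

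## 1 Introduction

Much of the observational data in climate science, ecology and epidemiology consists of a few variables recorded on a spatial grid over time (Runge et al., 2019; Christiansen et al., 2022). There is usually only one realization of the system, so inference relies on homogeneity: the same pattern of causal relations is assumed to hold at every site and time. Nichol et al. (2025) learn such a pattern from the neighborhoods of grid cells, and Rabel and Runge (2026) study identification under symmetry assumptions. The resulting causal graph has a short description but extends over a very large domain. One would like to answer causal questions on a window whose size depends on the pattern alone.

Without latent variables this is easy. The Markov equivalence class is determined by adjacencies and unshielded colliders (Verma and Pearl, 1990), and one can adjust for the parents of the treatment. With latent confounders, long chains of confounded variables matter. For finite graphs there are polynomial algorithms for Markov equivalence (Ali et al., 2009), separating and adjustment sets (van der Zander et al., 2019), and identifiability (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). For graphs that are periodic in time, Gerhardus et al. (2023) bound the window needed for a separation query, and Jahn et al. (2025) bound the window needed to decide identifiability. Both results apply to a fixed finite grid, but their bounds then grow with the number of sites. To our knowledge, two problems were open for graphs that are also periodic in space:

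1. Constraint-based causal discovery tests conditional independence inside some window. How large must that window be to find a separating set, or to tell two inequivalent patterns apart? Can an algorithm ever know that it has tested enough?

2. Suppose the pattern is known. Can we decide whether an effect is identifiable regardless of the size of the domain, or whether finitely many covariates suffice to adjust for confounding?

We answer both questions in every dimension. Call a graph *diffusive* if each variable depends on its own previous values at the same and neighboring sites, and no variable influences itself at a higher speed.

**Theorem 1.** *Fix any number $d\ge1$ of spatial dimensions.*

1. *Whether a given finite set separates two given vertices can be decided on a window of polynomial size.*
2. *Markov equivalence, the existence of a finite separating set, the existence of a finite back-door set, and identifiability are undecidable. This holds even if all edges span at most one site and one time step.*
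3. *For diffusive graphs, Markov equivalence is decidable, and separating and back-door sets exist within a window of polynomial size if they exist at all. Identifiability remains undecidable.*

Section 2 gives the definitions, and Section 3 states the results in detail. The table summarizes them.

| Question | General graphs | Diffusive graphs |
|---|---|---|
| Does a given finite set separate two vertices? | polynomial | polynomial |
| Is there a finite separating or back-door set? | undecidable | polynomial |
| Are two graphs Markov equivalent? | undecidable | decidable |
| Is an effect identifiable? | undecidable | undecidable |

Undecidability is familiar for two-dimensional tilings (Berger, 1966) and for implication between probabilistic independence statements (Li, 2023). Here it arises from graphical criteria that are easy on every finite graph. The positive results use tools from the theory of vector addition systems and commutative semigroups.

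## 2 Preliminaries

Fix $d\ge1$. A *position* is a pair $p=(x,t)$ of a site $x\in\mathbb Z^d$ and a time $t\in\mathbb Z$. We write $|\cdot|$ for the maximum norm.

**Definition 2 (spatiotemporal graph).** A spatiotemporal graph $\mathcal G$ of width $w$ and range $L\ge1$ has vertex set $[w]\times\mathbb Z^{d+1}$, with directed edges for direct effects and bidirected edges for latent confounding. The vertex $v=(i,p)$ is variable $i$ at position $p$, and $v+q=(i,p+q)$ is its shift by $q$. We require:

1. Every shift of an edge is an edge of the same kind.
2. The positions of the two ends of an edge differ by at most $L$.
3. No directed edge points to an earlier time. The variables can be ordered so that directed edges within one time step go strictly forward in this order.

Such a graph is specified by its finitely many edges up to shifts. Let $\mathbf B_R$ be the set of vertices with $|p|\le R$. We write $\mathrm{Pa}$ for parents and $\mathrm{An}$ for ancestors, and count each vertex as its own ancestor and descendant. A directed path has at most $w$ vertices per time step. Hence $\mathcal G$ is acyclic, and a finite set has only finitely many ancestors after any given time.

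**Definition 3 (separation).** An inner vertex of a walk is a *collider* if both of its edges on the walk have an arrowhead at it. A walk is *open* given $\mathbf Z$ if its colliders lie in $\mathbf Z$ and its other vertices do not. The set $\mathbf Z$ *separates* distinct vertices $a,b\notin\mathbf Z$ if no open walk joins them. They are *separable* if some finite set separates them. Two graphs of equal width are *Markov equivalent* if the same finite sets separate the same pairs.

This is m-separation (Richardson, 2003). Under the Markov and faithfulness assumptions, a perfect conditional independence test answers exactly these queries.

**Definition 4 (back-door set).** A back-door set for the effect of $a$ on $b$ is a finite set that contains no descendant of $a$ and separates $a$ and $b$ once the directed edges out of $a$ are deleted (Pearl, 2009).

**Definition 5 (identifiability and hedges).** The effect of $a$ on $b$ is *identifiable* in $\mathcal G$ if it is identifiable in every finite graph $\mathcal G[\mathbf B_R]$ containing $a$ and $b$. A *hedge* for this effect is a pair of finite sets $\mathbf F'\subset\mathbf F$ such that:

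1. Each of the two sets is connected by its own bidirected edges, and $a\in\mathbf F\setminus\mathbf F'$.
2. Each vertex of $\mathbf F$ has a directed path inside $\mathbf F$ to $\mathbf F'$.
3. Each vertex of $\mathbf F'$ has a directed path to $b$ that avoids $a$.

In a finite graph, an effect is identifiable if and only if it has no hedge (Shpitser and Pearl, 2006). A hedge and its paths lie in some $\mathbf B_R$, so the same holds in $\mathcal G$.

**Definition 6 (diffusive graph).** Let $K=\{(x,t):|x|\le -t\}$. This is the monoid generated by the vectors $(\delta,-1)$ with $|\delta|\le1$. A spatiotemporal graph is *diffusive* if:

- **(D1)** $v+(\delta,-1)\to v$ is an edge for all $v$ and all $|\delta|\le1$.
- **(D2)** $v+k\in\mathrm{An}(v)$ implies $k\in K$.

Condition (D2) holds, for example, if no directed edge spans more sites than time steps. It suffices to check it on paths with at most $w$ edges, since the displacement of a longer path between two copies of a variable is a sum of displacements of such paths.

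**Definition 7 (districts and augmented graph).** The *districts* of a vertex set $\mathbf A$ are the connected components of $\mathbf A$ under its bidirected edges. If $\mathbf A=\mathrm{An}(\mathbf A)$, its *augmented graph* $\mathcal U(\mathbf A)$ is the undirected graph obtained by making $\Delta\cup\mathrm{Pa}(\Delta)$ a clique for each district $\Delta$.

**Lemma 8 (Richardson, 2003).** *In an acyclic mixed graph, $\mathbf Z$ separates $a$ and $b$ if and only if it meets every path between them in $\mathcal U(\mathrm{An}(\{a,b\}\cup\mathbf Z))$.*

The lemma extends from finite to infinite graphs because a connection on either side is witnessed by finitely many edges. It implies that if $\mathbf Z$ separates $a$ and $b$, then so does $\mathbf Z\cap\mathrm{An}(\{a,b\})$.

A *maximal ancestral graph* (MAG) is a finite acyclic mixed graph in which no bidirected edge joins a vertex to one of its ancestors, and all nonadjacent pairs are separable. A path $(a,q_1,\dots,q_k,c,b)$ *discriminates* $c$ if $a,b$ are nonadjacent and every $q_j$ is a collider on the path and a parent of $b$. We allow $k=0$, which covers unshielded triples.

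**Lemma 9 (Richardson and Spirtes, 2002; Spirtes and Richardson, 1997).**

1. *Let $\mathcal H$ be a finite acyclic mixed graph and $\mathbf W$ a set of its vertices. Join $u,v\in\mathbf W$ if no subset of $\mathbf W$ separates them in $\mathcal H$. Use $u\to v$ if $u\in\mathrm{An}(v)$, and $u\leftrightarrow v$ if neither is an ancestor of the other. The result $\mathrm{MAG}(\mathcal H,\mathbf W)$ is a MAG with the same separations within $\mathbf W$ as $\mathcal H$.*
2. *Two MAGs with the same adjacencies are Markov equivalent if and only if, whenever a path discriminates $c$ in both, $c$ is a collider on it in both or in neither.*

## 3 Results

Throughout, $\rho\ge1$ is an integer and $c_d$ denotes a constant depending only on $d$. Polynomial time means polynomial in $w$, $L$ and $\rho$ for fixed $d$. We begin with single queries.

**Proposition 10.** *Let $\{a,b\}\cup\mathbf Z\subseteq\mathbf B_\rho$ and $R=(2wL\rho)^{c_d}$. Then $\mathbf Z$ separates $a$ and $b$ in $\mathcal G$ if and only if it does so in $\mathcal G[\mathbf B_R]$.*

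The other questions quantify over infinitely many sets. To show that they are undecidable, we use deterministic two-counter machines that start with empty counters and have two halting states, *accept* and *reject*. These machines simulate Turing machines (Minsky, 1967). Hence no algorithm halts on every machine, answers yes on all that accept, and answers no on all that reject.

**Proposition 11.** *From a two-counter machine $M$ one can compute graphs $\mathcal G_M,\mathcal G'_M$ of equal width and range $1$, and vertices $X_0,Y_0,H_0$ at the origin, with the following properties.*

1. *If $M$ accepts, the two graphs are Markov equivalent. In $\mathcal G_M$, the vertices $H_0,Y_0$ are not separable, and the effect of $X_0$ on $Y_0$ has a hedge and no back-door set.*
2. *If $M$ rejects, the two graphs are not Markov equivalent. In $\mathcal G_M$, the vertices $H_0,Y_0$ are separable, and the effect of $X_0$ on $Y_0$ has a back-door set and no hedge.*

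It follows that no computable function of $w$ bounds the radius of the smallest separating set, back-door set, hedge, or query distinguishing two graphs. Any such bound would give a decision procedure by exhaustive search and Proposition 10.

For diffusive graphs, three of these four problems become decidable.

**Proposition 12.** *Let $\mathcal G$ be diffusive, $a,b\in\mathbf B_\rho$ and $R=(2wL\rho)^{c_d}$. If $a$ and $b$ are separable, then a subset of $\mathbf B_R$ separates them. The same holds for back-door sets. In both cases one can find such a set, or report that none exists, in polynomial time.*

**Proposition 13.** *Markov equivalence of diffusive graphs is decidable.*

The graphs of Proposition 11 satisfy (D2), so (D1) cannot be dropped. The next statement shows that identifiability stays undecidable, and that (D2) cannot be dropped for $d\ge2$.

**Proposition 14.**

1. *From $M$ one can compute a diffusive graph of range $1$ in which the effect of one given vertex on another is unidentifiable if and only if $M$ accepts.*
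2. *For $d\ge2$, Proposition 11 also holds with graphs of range $2$ that satisfy (D1).*

Theorem 1 follows from Propositions 10–14. They also determine when causal discovery is possible.

> **Algorithm 1.** Learns the Markov equivalence class of a diffusive graph.
>
> **Input:** $w$, $L$, and a separation oracle for an unknown diffusive graph of width $w$ and range $L$.
>
> 1. List the finitely many diffusive graphs of width $w$ and range $L$.
> 2. For each pair of them, decide Markov equivalence by Proposition 13.
> 3. For each inequivalent pair, evaluate queries by Proposition 10 until one distinguishes the pair.
> 4. Put these distinguishing queries to the oracle. Return a listed graph that agrees with all the answers.

**Corollary 15.** *Algorithm 1 halts and returns a graph Markov equivalent to the unknown one. No algorithm achieves this for all graphs of range $1$, even if it is given $w$.*

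**Proof.** The unknown graph is listed and agrees with all the answers, while every inequivalent listed graph disagrees with one. Now suppose there were a learner for all graphs of range $1$. Run it on $\mathcal G_M$, answering its queries by Proposition 10. If $\mathcal G'_M$ differs on one of these finitely many queries, the two graphs are inequivalent. Otherwise the learner returns the same graph for both, so they are equivalent. This decides their equivalence, contradicting Proposition 11. ∎

## 4 Proofs

### 4.1 Cutting walks to show Propositions 10 and 12

Both proofs shorten a long witness by removing a piece and shifting what remains. Jahn et al. (2025) use this device for hedges in time series, and Rackoff (1978) uses it for vector addition systems. Our time slices are infinite, so we cannot wait for a slice to repeat. We locate the piece to remove first with the Steinitz lemma, as Eisenbrand and Weismantel (2018) do for integer programs, and then with Rackoff's induction.

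Set $\rho'=\rho+wL(2\rho+1)$.

**Proof of Proposition 10.** An open walk in $\mathcal G[\mathbf B_R]$ is open in $\mathcal G$. Conversely, split an open walk in $\mathcal G$ at its colliders. Each piece has both ends in $\mathbf B_\rho$. It first takes steps against directed edges, then at most one bidirected step, and then steps along directed edges.

Give a vertex of the piece phase $0$ if all earlier steps of the piece went against directed edges, and phase $1$ otherwise. The piece is then a walk in a finite directed multigraph with $s=2w$ states (variable, phase), whose arcs are labeled by displacements. Conversely, every walk in this multigraph gives a collider-free walk in $\mathcal G$.

Time does not increase in phase $0$ and does not decrease in phase $1$. So the vertices with $t<-\rho$ form one stretch, possibly empty, and each phase has at most $w(2\rho+1)$ other vertices. Those vertices, and the ends $u,v$ of the stretch, lie in $\mathbf B_{\rho'}$.

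Replace the stretch by a shortest walk with the same end states and the same total displacement. All its vertices are ancestors of $u$ or $v$, so they have $t<-\rho$ and avoid $\mathbf Z$. The whole walk therefore stays open. It remains to bound the length of the new stretch.

Cut it at the first visit to each state, and remove simple cycles of the multigraph from each part until none is left. This leaves a walk with fewer than $s^2$ arcs that visits the same states. Any subfamily of the removed cycles can be reinserted into it. Each cycle's displacement, and their sum $\sigma$, has norm at most $m=2\rho'+s^2L$.

The Steinitz lemma (Grinberg and Sevast'yanov, 1980) says that vectors in $\mathbb R^{d+1}$ of norm at most $m$ and with sum zero can be ordered so that all partial sums have norm at most $(d+1)m$. Apply it to the cycle displacements together with $-\sigma$. If there were at least $(2(d+1)m+1)^{d+1}$ cycles, two proper partial sums, counting the empty one, would coincide. The family would then split into two nonempty parts with sum zero. One part omits $-\sigma$, and leaving out its cycles would shorten the stretch. So the stretch has at most $s^2+s(2(d+1)m+1)^{d+1}$ steps. ∎

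For Proposition 12 we need three lemmas about diffusive graphs.

**Lemma 16.** *If $\mathcal G$ is diffusive, then $\mathrm{An}(a)=\mathbf F_a+K$, where $\mathbf F_a$ is the finite set of vertices with a directed path of fewer than $w$ edges to $a$.*

**Proof.** The inclusion $\supseteq$ follows from (D1). Suppose a directed path from $v$ to $a$ visits $u+k$ and later $u$. Then $k\in K$ by (D2). Removing the part between them and shifting the initial part by $-k$ gives a shorter path from $v-k$ to $a$. Repeat until no variable occurs twice. ∎

Let $\mathbf A=\mathrm{An}(\{a,b\})$. Form an undirected graph on the variables that occur in $\mathbf A$, joining two of them if $\mathcal G$ has any edge between them. Call $a,b$ *unrelated* if this graph is disconnected. This depends only on the variables of $a$ and $b$. Every variable in this graph is connected to that of $a$ or that of $b$, so unrelated vertices are not joined by any path in $\mathcal G[\mathbf A]$.

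Deleting the directed edges out of $a$ changes neither $\mathrm{An}(\{a,b\})$ nor its districts. In the next lemma, $\mathcal U$ is the augmented graph of $\mathbf A$, computed with or without these edges.

**Lemma 17.** *Let $\mathcal G$ be diffusive and let $\mathbf D\subseteq\mathbf A$ be finite with $a,b\in\mathbf D$. Let $\mathbf C_a,\mathbf C_b$ be the components of $a,b$ in $\mathcal U[\mathbf D]$, and let $\partial\mathbf C_a,\partial\mathbf C_b$ be their sets of outside neighbors in $\mathcal U$. A finite subset of $\mathbf A\setminus\mathbf D$ disconnects $a$ from $b$ in $\mathcal U$ if and only if one of the following holds:*

1. *$a,b$ are unrelated. In this case the empty set works.*
2. *$\mathbf C_a\ne\mathbf C_b$ and one of $\partial\mathbf C_a,\partial\mathbf C_b$ is finite. In this case that set works.*

**Proof.** Sufficiency is immediate, since both boundaries are disjoint from $\mathbf D$. For necessity, suppose a finite set $\mathbf Z$ works and $a,b$ are not unrelated. Clearly $\mathbf C_a\neq\mathbf C_b$. Let $\mathbf A^-$ consist of the vertices of $\mathbf A$ that are earlier than all of $\mathbf D\cup\mathbf Z$. It contains all but finitely many vertices of $\mathbf A$.

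We claim that $\mathcal G[\mathbf A^-]$ is connected. By (D1), each $v\in\mathbf A^-$ is connected to all of $v+K\subseteq\mathbf A^-$. Any two translates of $K$ intersect, so all copies of one variable in $\mathbf A^-$ are connected. Also, any edge between two variables that occur in $\mathbf A$ lies in $\mathbf A^-$ once it is shifted far enough into the past. This proves the claim.

Hence $\mathcal U-\mathbf Z$ has only one infinite component. One of $a,b$, say $a$, lies in a finite component. Then $\partial\mathbf C_a$ is contained in the union of that component and $\mathbf Z$, so it is finite. ∎

**Lemma 18.** *Let $\mathbf A=\mathbf F+K$ with $\mathbf F\subseteq\mathbf B_r$ and $r\ge1$, and let $u\in\mathbf A\cap\mathbf B_r$. If the district of $u$ in $\mathbf A$ is finite, then each of its vertices is joined to $u$ by a bidirected walk in $\mathbf A$ with at most $(2wLr)^{c_d}$ vertices.*

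**Proof.** Let $\ell_1,\dots,\ell_{2d}$ be the linear forms $-t\pm x_j$. For $I\subseteq[2d]$, put
$$K_I=\{p:\ell_j(p)\ge0\text{ for all }j\in I\},$$
so that $K_{[2d]}=K$. Define
$$n_0=w,\qquad n_i=w(4r+2Ln_{i-1})^i+n_{i-1}.$$
We claim that if a bidirected walk inside $\mathbf F+K_I$ leads from a vertex $v$ to the set $u+K_I$, then so does one with at most $n_{|I|}$ vertices. The bound does not depend on $v$.

Take a shortest such walk. No two of its vertices have the same variable and the same values of all $\ell_j$ with $j\in I$. Otherwise we could remove the part between them and shift the remainder, and this shift preserves both $\mathbf F+K_I$ and $u+K_I$. This settles $I=\emptyset$.

Let $|I|=i\ge1$. Call a vertex *low* if $\ell_j<2r+2Ln_{i-1}$ for all $j\in I$. Since $\ell_j\ge-2r$ on $\mathbf F+K_I$ for $j\in I$, the walk has at most $w(4r+2Ln_{i-1})^i$ low vertices. If all its vertices are low, we are done.

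Otherwise let $v'$ be the first vertex that is not low, with $\ell_j(v')\ge2r+2Ln_{i-1}$ for some $j\in I$. By induction, a walk with at most $n_{i-1}$ vertices leads from $v'$ to $u+K_{I\setminus\{j\}}$ inside $\mathbf F+K_{I\setminus\{j\}}$. Each step changes $\ell_j$ by at most $2L$, so $\ell_j\ge2r$ along this walk. As $\ell_j\le2r$ on $\mathbf F\cup\{u\}$, the walk lies in $\mathbf F+K_I$ and ends in $u+K_I$. Appending it to the low initial part proves the claim.

Now let $v$ lie in the district of $u$. The claim gives a walk in $\mathbf A$ with at most $n_{2d}$ vertices from $v$ to $u+k$, for some $k\in K$. So $u+k$ lies in the district too. Shifting a walk from $u$ to $u+k$ by positive multiples of $k$ keeps it in $\mathbf A$, so the district contains $u+nk$ for all $n\ge0$. Since the district is finite, $k=0$. Finally, $n_{2d}$ is polynomial in $w,L,r$ for fixed $d$. ∎

**Proof of Proposition 12.** For separating sets, take $\mathbf D=\{a,b\}$. For back-door sets, let $\mathbf D$ consist of $b$ and the descendants of $a$ in $\mathbf A$, and compute $\mathcal U$ without the directed edges out of $a$. By Lemma 8, it suffices to look for a finite subset of $\mathbf A\setminus\mathbf D$ that disconnects $a$ from $b$ in $\mathcal U$. By Lemma 17, we only need to consider $\emptyset$, $\partial\mathbf C_a$ and $\partial\mathbf C_b$.

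The neighbors of $v$ in $\mathcal U$ are the other members of the sets $\Delta\cup\mathrm{Pa}(\Delta)$, where $\Delta$ is a district containing $v$ or a child of $v$. For $v\in\mathbf D$, these districts meet $\mathbf B_{\rho'}$. Apply Lemmas 16 and 18 with $r=\rho'$. Each such district is finite if and only if a breadth-first search exhausts it within depth $(2wL\rho')^{c_d}$. This search visits polynomially many vertices, because they lie in a box of polynomial radius.

To compute $\mathbf C_a$ and $\partial\mathbf C_a$, start from $a$, list its neighbors in this way, and continue from those in $\mathbf D$. If an infinite district appears, then $\partial\mathbf C_a$ is infinite. Otherwise we obtain both sets, within polynomial radius, and can check whether $b\in\mathbf C_a$. Do the same for $b$. ∎

### 4.2 Describing districts in Presburger arithmetic to show Proposition 13

We reduce Markov equivalence to a property of the ancestors of just two vertices. We then express that property in a decidable theory, with the positions of the vertices as free variables.

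For distinct vertices, write $\mathrm{Sep}_{\mathcal G}(a,b;c)$ if some finite set not containing $c$ separates $a$ and $b$.

**Lemma 19.** *Two spatiotemporal graphs $\mathcal G,\mathcal G'$ of equal width are Markov equivalent if and only if $\mathrm{Sep}_{\mathcal G}=\mathrm{Sep}_{\mathcal G'}$.*

**Proof.** Necessity is clear. For sufficiency, let $\mathcal M$ join the pairs that are not separable in $\mathcal G$, oriented by ancestry in $\mathcal G$ as in Lemma 9. This is an analogue of the limiting ancestral graphs of Gerhardus (2024). We first show that $\mathcal G$ and $\mathcal M$ have the same separations given any finite $\mathbf Z$.

Suppose an open walk joins $a$ and $b$ in $\mathcal G$. Its vertices are ancestors of $\{a,b\}\cup\mathbf Z$. Let $\mathbf W$ be the set of all such ancestors after a time $t_0$, chosen so that $\mathbf W$ contains $\mathbf Z$ and the walk. This set is finite, and ancestry in $\mathcal G[\mathbf W]$ agrees with ancestry in $\mathcal G$. A pair that is not separable in $\mathcal G[\mathbf W]$ is not separable in $\mathcal G$. Hence $\mathrm{MAG}(\mathcal G[\mathbf W],\mathbf W)$ is a subgraph of $\mathcal M$, and by Lemma 9 it contains an open walk between $a$ and $b$.

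Conversely, suppose an open walk joins $a$ and $b$ in $\mathcal M$. Let $\mathbf W$ consist of its vertices and $\mathbf Z$. Choose a finite $\mathbf W'\supseteq\mathbf W$ that contains a witness for each of the finitely many connections and ancestral relations of $\mathcal G$ within $\mathbf W$. Then $\mathcal M[\mathbf W]$ is a subgraph of $\mathrm{MAG}(\mathcal G[\mathbf W'],\mathbf W)$. By Lemma 9, an open walk joins $a$ and $b$ in $\mathcal G$.

It follows that every finite induced subgraph $\mathcal M[\mathbf W]$ is a MAG. Its orientations come from ancestry in $\mathcal G$. A nonadjacent pair is separated in $\mathcal M$ by some finite $\mathbf Z$, and hence in $\mathcal M[\mathbf W]$ by $\mathbf Z\cap\mathbf W$.

Now let $(a,q_1,\dots,q_k,c,b)$ discriminate $c$ in $\mathcal M$, and let a finite $\mathbf Z$ separate $a$ and $b$. Such a set exists because they are nonadjacent. It contains every $q_j$, since for the first omitted $q_j$ the path $(a,q_1,\dots,q_j,b)$ would be open. The whole path is not open, so $c\notin\mathbf Z$ exactly when $c$ is a collider. Thus $c$ is a collider if and only if $\mathrm{Sep}_{\mathcal G}(a,b;c)$ holds.

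Define $\mathcal M'$ from $\mathcal G'$ in the same way, and assume $\mathrm{Sep}_{\mathcal G}=\mathrm{Sep}_{\mathcal G'}$. A pair $a,b$ is separable exactly when $\mathrm{Sep}(a,b;c)$ holds for some $c$. So $\mathcal M$ and $\mathcal M'$ have the same adjacencies. By the preceding paragraph and Lemma 9, $\mathcal M[\mathbf W]$ and $\mathcal M'[\mathbf W]$ are Markov equivalent for every finite $\mathbf W$. Since open walks are finite, so are $\mathcal M$ and $\mathcal M'$, and hence $\mathcal G$ and $\mathcal G'$. ∎

Call a relation on integer vectors *definable* if it is given by a first-order formula over $(\mathbb Z,+,<)$. The truth of such sentences is decidable (Presburger, 1929). A *congruence* on $\mathbb N^n$ is an equivalence relation that is preserved when the same vector is added to both sides. Eilenberg and Schützenberger (1969) proved that every congruence on $\mathbb N^n$ is semilinear, and hence definable.

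We need an effective form of this theorem. Results of this kind go back to Taiclin (1968), and Ganardi et al. (2022) use them for reachability in reversible counter systems. We include a proof.

**Lemma 20.** *Let $\Gamma$ be a finitely generated submonoid of $\mathbb Z^m$, and let $\Omega=F+\Gamma$ for a finite $F\subset[w]\times\mathbb Z^m$. Let $\mathsf R\subseteq\Omega^2$ be definable and preserved when the same element of $\Gamma$ is added to both sides. Then the equivalence relation generated by $\mathsf R$ is definable, and a formula for it can be computed.*

**Proof.** First consider the case $\Omega=\Gamma=\mathbb N^n$. The generated equivalence $\approx$ is a congruence, so some formula defines it. Enumerate the formulas that define a congruence $\mathsf E\supseteq\mathsf R$, which is a decidable condition.

For each such $\mathsf E$, let $\nu(p)$ be the lexicographically least member of the class of $p$. By Dickson's lemma, the definable set $\{p:\nu(p)\ne p\}$ has finitely many coordinatewise minimal elements $p_1,\dots,p_k$. They form a finite definable set, so they can be computed. Search for chains of $\mathsf R$-steps, in either direction, from each $p_j$ to $\nu(p_j)$. Run these searches in parallel over all $\mathsf E$.

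The search succeeds when $\mathsf E$ is $\approx$. Conversely, suppose it succeeds for $\mathsf E$. If $\nu(p)\ne p$, then $p=p_j+q$ for some $j$ and some $q\in\mathbb N^n$. So $p\approx\nu(p_j)+q$, which is a lexicographically smaller member of the same $\mathsf E$-class. By well-founded induction, $p\approx\nu(p)$ for all $p$. Hence $\mathsf E$ equals $\approx$.

In general, let $\gamma_1,\dots,\gamma_g$ generate $\Gamma$. Let $\widetilde\Omega\subset\mathbb N^F\times\mathbb N^g$ consist of the pairs $(e_f,n)$ with $e_f$ a unit vector, and put $\pi(e_f,n)=f+\sum_jn_j\gamma_j$. Relate two elements of $\widetilde\Omega$ if their images are equal or $\mathsf R$-related. Close this relation under adding vectors of $\mathbb N^F\times\mathbb N^g$, and apply the first case.

Related vectors have the same coordinate sum over $F$, and the closure adds no pairs with sum one. So the resulting congruence, restricted to $\widetilde\Omega$, is the preimage under $\pi$ of the equivalence generated by $\mathsf R$. ∎

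**Lemma 21.** *If $\mathcal G$ is diffusive, one can compute a formula in $(a,b,u,v)$ stating that $u$ and $v$ lie in the same district of $\mathrm{An}(\{a,b\})$.*

**Proof.** Fix the variables of $a$ and $b$, and let $p_a,p_b$ be their positions. Then $\mathrm{An}(a)=\mathbf P+p_a$ and $\mathrm{An}(b)=\mathbf Q+p_b$, where $\mathbf P,\mathbf Q$ are fixed sets of the form $\mathbf F+K$ by Lemma 16. Apply Lemma 20 to the bidirected edges inside $\mathbf P$. This makes the relation $\sim_{\mathbf P}$ of lying in the same district of $\mathbf P$ definable, and likewise $\sim_{\mathbf Q}$.

A path may alternate between the two ancestor sets arbitrarily often. To handle this, we record the position of a vertex relative to both $a$ and $b$. The cone $K'=K+(0,2wL)$ contains the positions of all vertices in $\mathbf P\cup\mathbf Q$ and of their neighbors. Let
$$\Omega=[w]\times K'\times K',\qquad\Gamma=K\times K.$$
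When $p-q=p_b-p_a$, the triple $(i,p,q)$ stands for the vertex $(i,p+p_a)=(i,q+p_b)$. Let $\mathsf R$ relate $(i,p,q)$ to $(i',p',q')$ if $p-q=p'-q'$ and one of the following holds:

- $(i,p)\sim_{\mathbf P}(i',p')$.
- $(i,q)\sim_{\mathbf Q}(i',q')$.
- $(i,p)\in\mathbf P$, $(i',q')\in\mathbf Q$, and $(i,p)\leftrightarrow(i',p')$ is an edge.

The relation $\mathsf R$ is definable. It is preserved by $\Gamma$, since $\mathbf P$ and $\mathbf Q$ are closed under shifts by $K$. By Lemma 20, the equivalence $\approx$ that it generates is definable.

Call two vertices *linked* if they share a district of $\mathrm{An}(a)$ or a district of $\mathrm{An}(b)$. We claim that $u,v$ share a district of $\mathrm{An}(\{a,b\})$ if and only if they are linked, or they are linked to vertices $u',v'$ whose triples lie in $\Omega$ and are related by $\approx$. This condition is definable, so the claim proves the lemma.

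The condition is sufficient, because each $\mathsf R$-step keeps $p-q$ fixed and stays in one district of $\mathrm{An}(\{a,b\})$. For necessity, take a bidirected path from $u$ to $v$ in $\mathrm{An}(\{a,b\})$. Call an edge *crossing* if one end is in $\mathrm{An}(a)$ and the other is in $\mathrm{An}(b)$. Both ends of a crossing edge have triples in $\Omega$, and the third clause relates them. A stretch without crossing edges lies in one of the two ancestor sets, so its ends are linked. If there is no crossing edge, then $u,v$ are linked. Otherwise take $u'$ and $v'$ to be the first and last vertices on crossing edges. ∎

**Proof of Proposition 13.** Let $\mathbf A=\mathrm{An}(\{a,b\})$. By Lemma 21, adjacency in $\mathcal U(\mathbf A)$ is definable with $a,b$ as free variables. So is the statement that a vertex has finitely many neighbors, since it says that their positions are bounded.

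Apply Lemmas 8 and 17 with $\mathbf D=\{a,b,c\}\cap\mathbf A$. This set has at most three elements, so the conditions of Lemma 17 give a formula for $\mathrm{Sep}_{\mathcal G}(a,b;c)$. Do the same for $\mathcal G'$. By Lemma 19, Markov equivalence is the sentence that the two formulas agree on all distinct $a,b,c$. Its truth is decidable. ∎

### 4.3 Constructing graphs from machines to show Propositions 11 and 14

The ancestors of $Y_0$ will fill a wedge in space-time, with some variables present only on its two boundary rays. A bidirected path that zigzags between these rays carries out the computation.

**The machine.** We use Minsky's prime-power encoding with a step counter. If the counters hold $n_1,n_2$ after $j$ steps, record $N=2^{n_1}3^{n_2}5^j$. The state $q$ and the residue $r=N\bmod6$ determine the next state $q'$ and a factor $f\in\{1,2,3,\frac12,\frac13\}$, and one step replaces $N$ by $5fN$. The factor $\frac12$ occurs only when $2\mid r$, and $\frac13$ only when $3\mid r$. So the step is
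$$(q,\,6k+r)\longmapsto(q',\,\lambda k+\mu),\qquad\lambda=30f,\quad\mu=5fr,\tag{1}$$
with integers $\lambda>0$ and $\mu\ge0$ depending on $q,r$. We apply (1) to all configurations $(q,N)$ with $q$ nonhalting and $N\ge0$. It never decreases $N$. The run of $M$ starts at $(q_0,1)$.

**The graph.** Let $\alpha=(-e_1,-1)$ and $\beta=(e_1,-1)$. Write $V[m,n]$ for variable $V$ at position $m\alpha+n\beta$, and $V_0=V[0,0]$. There are three groups of variables:

- $E$, $X$ and $Y$.
- The *helper* variables $H,H^1,H^2$.
- The *machine* variables: $C_q$ for each state $q$, and $S_{qr},T_{qr},S'_{qr}$ for each nonhalting $q$ and each $r\in\{0,\dots,5\}$.

Each edge below is included with all its shifts. An edge written without positions joins vertices at the same position. The directed edges are
$$E\to X\to Y,\qquad H,H^1,H^2\to X,\qquad C_q\to H^1,\qquad T_{qr}\to H^2,\qquad S_{qr},S'_{qr}\to H,$$
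$$H[1,0]\to H_0,\qquad H[0,1]\to H_0,\qquad H^1[1,0]\to H^1_0,\qquad H^2[0,1]\to H^2_0.$$
Every directed edge out of a helper vertex has a parallel bidirected edge. The other bidirected edges are
$$Y\leftrightarrow E,\qquad E_0\leftrightarrow C_{q_0}[1,0],\qquad C_{\mathrm{accept}}\leftrightarrow H^1,$$
and, for each pair $q,r$, omitting the subscripts on $S,T,S'$,
$$C_q[r,0]\leftrightarrow S_0,\quad S[6,0]\leftrightarrow S[0,1],\quad S\leftrightarrow T\leftrightarrow S',\quad S'[0,1]\leftrightarrow S'[\lambda,0],\quad S'_0\leftrightarrow C_{q'}[\mu,0].\tag{2}$$

To obtain range $1$, replace each edge in (2) that spans more than one unit step in $(m,n)$ by a bidirected path of unit steps inside the rectangle spanned by its ends. Each inner vertex of such a path uses a new machine variable, which is a parent of $H$ at the same position. This defines $\mathcal G_M$. The graph $\mathcal G'_M$ has the additional edges $H\leftrightarrow Y$.

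Let $\mathbf A=\mathrm{An}(Y_0)$, and let $\Delta$ be the district of $Y_0$ in $\mathbf A$, both taken in $\mathcal G_M$.

**Lemma 22.** *If $M$ accepts, then $\Delta$ contains $X_0$ and all helper vertices of $\mathbf A$. Otherwise it contains none of these. If $M$ rejects, then $\Delta$ is finite.*

**Proof.** From the directed edges, $\mathbf A$ consists of:

- $E_0,X_0,Y_0$;
- $H^1$ and all $C_q$ at the positions $[m,0]$ with $m\ge0$;
- $H^2$ and all $T_{qr}$ at the positions $[0,n]$ with $n\ge0$;
- all other variables at the positions $[m,n]$ with $m,n\ge0$.

If both ends of a subdivided edge lie in $\mathbf A$, so does its whole path. Otherwise the path contributes at most a bounded dead end to $\Delta$. So we may ignore the subdivision.

Fix $q,r$. The $S$-vertices of $\mathbf A$ form finite connected segments $m+6n=c$, one for each $c\ge0$. Such a segment is adjacent to exactly one $C$-vertex of $\mathbf A$, namely $C_q[c+r,0]$. It is adjacent to a $T$-vertex of $\mathbf A$ exactly when $c=6k$ for some $k$, and that vertex is $T[0,k]$. Similarly, the $S'$-segment $m+\lambda n=c'$ is adjacent to $C_{q'}[c'+\mu,0]$, and it is adjacent to $T[0,k]$ exactly when $c'=\lambda k$.

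Identify $C_q[N,0]$ with the configuration $(q,N)$. The segments then join each configuration to its successor under (1), and otherwise form finite dead ends. Each configuration touches finitely many segments.

The vertex $Y_0$ is joined through $E_0$ to $(q_0,1)$. Since (1) is deterministic, the configurations connected to $(q_0,1)$ through machine vertices are exactly those whose runs meet the run of $M$. They include an accepting configuration if and only if $M$ accepts.

The helper vertices of $\mathbf A$, together with $X_0$, are connected by bidirected edges. Their only bidirected edges to the rest of $\mathbf A$ lead to accepting configurations. This proves the first two claims.

If $M$ rejects in the configuration $(\mathrm{reject},N^*)$, then every configuration in $\Delta$ leads to it. Since (1) never decreases $N$, they all have $N\le N^*$. Hence $\Delta$ is finite. ∎

**Proof of Proposition 11.** Note that $\mathbf A=\mathrm{An}(\{H_0,Y_0\})=\mathrm{An}(\{X_0,Y_0\})$.

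Suppose $M$ accepts. Then $H_0,X_0,Y_0$ lie in one district of $\mathbf A$. They are adjacent in the augmented graph, with or without the edge $X_0\to Y_0$. By Lemma 8, no set separates $H_0$ from $Y_0$, and there is no back-door set.

For the hedge, take a bidirected path in $\mathbf A$ from $Y_0$ to $X_0$. Add, for each of its vertices, a directed path to $Y_0$, and call the resulting finite set $\mathbf F$. The added vertices are helper vertices, and the parallel bidirected edges connect them to $X_0$. So $\mathbf F$ and $\mathbf F'=\{Y_0\}$ form a hedge.

For Markov equivalence, note that the two graphs have the same directed edges. Any ancestral set containing $Y_0+p$ contains $\mathbf A+p$. So in $\mathcal G_M$ it already has $Y_0+p$ and $H_0+p$ in one district. The additional edges therefore change no augmented graph, and Lemma 8 gives equivalence.

Now suppose $M$ rejects. The vertex $Y_0$ has no children in $\mathbf A$, so its neighborhood in $\mathcal U(\mathbf A)$ is
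$$\mathbf Z=(\Delta\cup\mathrm{Pa}(\Delta))\setminus\{Y_0\}.$$
This set is finite. It does not contain $H_0$, since neither $H_0$ nor its only child $X_0$ in $\mathbf A$ lies in $\Delta$. So $\mathbf Z$ separates $H_0$ and $Y_0$ in $\mathcal G_M$. They are adjacent in $\mathcal G'_M$, so the graphs are inequivalent.

After deleting $X_0\to Y_0$, the neighborhood of $Y_0$ is $\mathbf Z\setminus\{X_0\}$. This set contains no descendant of $X_0$, so it is a back-door set. Finally, any hedge lies in $\mathbf A$ and contains $X_0$ and its child $Y_0$. It would force $X_0\in\Delta$, so there is no hedge unless $M$ accepts. ∎

**Remark.** The result does not depend on letting the mechanisms vary across space and time. When $M$ accepts, the hedge gives two models on $\mathcal G_M[\mathbf F]$ with the same observational law and different effects of $X_0$ on $Y_0$. Run independent copies of either model on all shifts of $\mathbf F$, giving each vertex one coordinate for each shift that contains it. This yields two models with shift-invariant mechanisms that agree on the law of the entire field and disagree on the effect.

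**Proof of Proposition 14.** For part 1, replace each variable $i$ of $\mathcal G_M$ by two variables $(i,0)$ and $(i,1)$. Assign the vertex $((i,s),(x,t))$ to *sheet* $s+t\bmod2$, and put a copy of $\mathcal G_M$ on each sheet. A shift either preserves or swaps the sheets, so this graph is shift invariant. Now add all edges required by (D1). Each of them changes the sheet. No directed edge spans more sites than time steps, so the resulting graph $\mathcal G_M^+$ is diffusive. Take $X_0,Y_0$ on sheet $0$.

If $M$ accepts, the hedge of $\mathcal G_M$ is still present. Conversely, let $\mathbf F'\subset\mathbf F$ be a hedge in $\mathcal G_M^+$. Bidirected edges preserve the sheet, so $\mathbf F$ lies on sheet $0$. There the only child of $X_0$ is $Y_0$, and $Y_0$ has no child. Hence $Y_0\in\mathbf F'$.

The only bidirected neighbor of $Y_0$ is $E_0$. A directed path from $E_0$ to $Y_0$ stays at time $0$, so it passes through $X_0$. Hence $E_0\notin\mathbf F'$, and $\mathbf F'=\{Y_0\}$. Every vertex of $\mathbf F$ thus has a directed path to $Y_0$ inside sheet $0$. So the pair is a hedge in $\mathcal G_M$, and $M$ accepts.

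For part 2, build $\mathcal G_M$ and $\mathcal G'_M$ with
$$\alpha=(2e_1-e_2,-1),\qquad\beta=(2e_1+e_2,-1),$$
and add all edges required by (D1). The original edges preserve the linear form $\varphi(x,t)=-2t-x_1$, while $\varphi$ strictly decreases along each new edge. So the ancestors of $Y_0$ with $\varphi=0$ are the same as before, and $\Delta$ is unchanged. The new parents of $\Delta$ have $\varphi>0$, so they are neither $H_0$ nor descendants of $X_0$. The new children of $H_0,X_0,Y_0$ have time $1$ and are not ancestors of $Y_0$. The proof of Proposition 11 therefore applies unchanged. ∎

## 5 Discussion

The graphs behind our negative results are artificial, and many graphs met in practice will have small windows. The results show that a guarantee of this kind cannot follow from locality and homogeneity alone. Diffusiveness is one assumption that provides it for causal discovery and back-door adjustment. It does not provide it for general identification, and finding a natural assumption that does remains open. We also do not know whether (D1) alone suffices for Propositions 12 and 13 when $d=1$.

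Our proof of Proposition 13 gives no complexity bound, because Lemma 20 finds its formula by enumeration. It would be useful to know whether inequivalent diffusive graphs always differ on a window of polynomial radius. The exponent in Proposition 12 grows quickly with $d$, and we have not tried to optimize it.

Finally, we have assumed a perfect independence oracle. Our impossibility result for learning holds despite this assumption. A finite-sample version of Algorithm 1 would also need quantitative faithfulness and mixing conditions on the observed field.
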